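# Optimal LP Rounding for Chain-Constrained Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the chain-constrained spanning tree problem, the number of tree edges is bounded from above on each cut of a nested family. Olver and Zenklusen showed that a fractional spanning tree can be rounded so that the load on each of these cuts grows by a factor of at most 9.

We determine the best possible rounding guarantee. Given any point $x$ in the spanning tree polytope and any chain of cuts, we find in deterministic polynomial time a spanning tree with at most $2x(\delta(S))-1$ edges in every cut $S$ of the chain. Thus, whenever the natural LP with integer bounds $b_i$ is feasible, we obtain a tree with loads at most $2b_i-1$. This is exact: for every positive integer $b$, there is an LP-feasible instance with all bounds equal to $b$ in which every tree has load at least $2b-1$ on some cut.

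With edge costs and integer bounds, we also find a tree of cost at most the LP optimum whose loads are at most $5b_i$, and at most $(3+o(1))b_i$ as $b_i$ grows.

**Keywords:** network design, spanning trees, thin trees, integrality gaps

## 1 Introduction

Many network design problems ask for a spanning tree that uses few edges from each of several prescribed cuts. Deciding whether such a tree exists is usually NP-hard, so one solves a linear relaxation and rounds its solution. The basic question is then how much the load on a cut must grow in the rounding.

For degree bounds the answer is known. Fürer and Raghavachari [8] showed how to exceed each bound by at most one. Following work of Goemans [10], Singh and Lau [20] achieved this by rounding the natural LP, with no loss in cost. The question is harder when an edge can cross many of the constrained cuts. For laminar families, Bansal, Khandekar, Könemann, Nagarajan and Peis [4] obtained an additive violation of $O(\log n)$, where $n$ is the number of vertices. For chains, Olver and Zenklusen [16] obtained the first constant multiplicative violation, namely 9.

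Their theorem has since been extended in several ways. Linhares and Swamy [14] added nonnegative costs: for any $\lambda>1$, they lose a factor $\lambda/(\lambda-1)$ in cost and $9\lambda$ in the constraints. Klein and Olver [13] treated all laminar families, with a factor below 22. Blauth and Zenklusen [5] recently obtained a factor of 26 for laminar families with no loss in cost. This was the first cost-preserving constant factor even for chains.

Nägele and Zenklusen [15] took a different route. Their randomized quasi-polynomial algorithm violates chain constraints by only a factor $1+\varepsilon$, and its cost is at most that of the best feasible tree. It compares against an *integral* solution, however, and gives no guarantee from LP feasibility alone. Indeed, they observe that a factor of 2 is unavoidable against the LP, in a model that also permits lower bounds. To our knowledge, 9 has remained the best factor for rounding the LP. This paper finds the optimal one.

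### 1.1 Our results

An instance consists of a connected graph $G=(V,E)$, a chain $\emptyset\ne S_1\subsetneq\dots\subsetneq S_h\subsetneq V$, and positive integers $b_1,\dots,b_h$. We seek a spanning tree $T$ with $|T\cap\delta(S_i)|\le b_i$ for all $i$, where $\delta(S)$ is the set of edges leaving $S$. With $P_{ST}$ denoting the spanning tree polytope of $G$, the natural relaxation is

$$x\in P_{ST},\qquad x(\delta(S_i))\le b_i\quad\forall i\in[h]. \tag{1}$$

Throughout, inputs are rational and *efficient* means deterministic polynomial time. We write $F(x)$ for the minimal face of $P_{ST}$ containing $x$. A tree lies in a face if its incidence vector does.

**Theorem 1.1.** *Given $x\in P_{ST}$ and a chain $S_1,\dots,S_h$, one can efficiently find a spanning tree $T$ in $F(x)$ with*

$$|T\cap\delta(S_i)|\le 2x(\delta(S_i))-1\qquad\forall i\in[h].$$

*In particular, if (1) is feasible, one can efficiently find a spanning tree with $|T\cap\delta(S_i)|\le 2b_i-1$ for all $i$.*

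The algorithm starts with the decomposition of Olver and Zenklusen [16], which produces independent subproblems whose edges are ordered from left to right. We change both the target for a subproblem and the way it is rounded. Rather than counting the edges that cross a cut, we count how far the tree is from having full rank on each side of it. We show that all these rank deficiencies can be kept within twice their fractional values. The bound has no additive error, so it can be summed over any number of subproblems.

The difficulty lies in sets of fractional deficiency below $1/2$, all of which must be spanned by the same tree. A union bound handles any two of them, and a splicing argument then handles all of them. These sets resemble the narrow cuts of path TSP. There, An, Kleinberg and Shmoys [2] bound the probability that a random tree crosses a narrow cut more than once. Gao [9] and Gottschalk and Vygen [11] construct trees crossing every narrow cut exactly once. Those constructions use the additional structure of the path TSP relaxation, whereas our rounding step works in every matroid.

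Theorem 1.1 is best possible at every value of the fractional load.

**Theorem 1.2.** *For every real $\gamma\ge1$ there are a graph, a chain, and a point $x\in P_{ST}$ with $x(\delta(S_i))\le\gamma$ for all $i$, such that every spanning tree has at least $\lfloor2\gamma-1\rfloor$ edges in some cut of the chain.*

The proof is in Section 3. Beyond the factor 2 noted in [15, Appendix A], it shows that the value $2b-1$ is exact for each integer $b$, using upper bounds only.

Since our rounding stays in $F(x)$, it also applies to the weighted problem. Given costs $c$, let $\mathrm{OPT}_{LP}$ be the minimum of $c^\top x$ over (1). Linhares and Swamy [14, Theorem 4.1] prove the following for nonnegative costs and any $\lambda>1$: an algorithm that rounds within the minimal face and increases loads by a factor at most $\rho$ yields cost at most $\frac{\lambda}{\lambda-1}\mathrm{OPT}_{LP}$ with loads at most $\rho\lambda b_i$. Theorem 1.1 therefore improves their $9\lambda$ to $2\lambda$. In Section 4 we remove the loss in cost, following the framework of Blauth and Zenklusen [5].

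**Theorem 1.3.** *Let $c\in\mathbb Q^E$, let the bounds $b_i$ be positive integers, and suppose (1) is feasible. One can efficiently find a spanning tree $T$ with $c(T)\le\mathrm{OPT}_{LP}$ and*

$$|T\cap\delta(S_i)|\le\min\Big\{5b_i,\ 3b_i+6\sqrt{b_i\lceil\log_2b_i\rceil}\Big\}\qquad\forall i\in[h].$$

For chains, this improves the bound $26b_i$ of [5]. We do not know whether it is optimal.

### 1.2 Thin trees

A spanning tree $T$ is *$\rho$-thin* on a family of cuts, with respect to $x\in P_{ST}$, if $|T\cap\delta(S)|\le\rho\,x(\delta(S))$ for each $S$ in the family. Trees that are thin on all cuts underlie the approach of Asadpour et al. [3] to the asymmetric traveling salesman problem. A recent preprint of OpenAI [17] constructs such trees, with constant thinness, in polynomial time.

Our results concern the value of the constant: the optimal thinness for chains is exactly 2. Theorem 1.1 also has a purely graph-theoretic consequence. By the theorem of Nash-Williams and Tutte, in a $k$-edge-connected graph the vector with all entries $2/k$ dominates a point of $P_{ST}$. Every chain in such a graph therefore admits a spanning tree with $|T\cap\delta(S_i)|\le\frac4k|\delta(S_i)|-1$ for all $i$. Existence statements of this kind do not follow from algorithms that compare against an integral solution, whatever their approximation factor.

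## 2 The algorithm

We may extend the chain to a maximal one. So let $V=\{v_1,\dots,v_n\}$ and $S_i=\{v_1,\dots,v_i\}$ for $i\in[n-1]$. Loops are deleted, and parallel edges are allowed. Write $\alpha(e)<\beta(e)$ for the indices of the endpoints of $e$, so that $e\in\delta(S_i)$ exactly when $\alpha(e)\le i<\beta(e)$. Let $E[W]$ be the set of edges with both endpoints in $W$. Recall that $P_{ST}$ consists of the vectors $z\ge0$ with $z(E)=n-1$ and $z(E[W])\le|W|-1$ for all nonempty $W\subseteq V$.

We first review the structure of a minimal face. For $z\in P_{ST}$, call $W$ *tight* if $z(E[W])=|W|-1$. Let $\mathcal L$ be a maximal laminar family of tight sets. It contains $V$ and all singletons, and it can be computed efficiently (see [14, Section 2]). For each non-singleton $L\in\mathcal L$, let $E_L$ consist of the edges of $\operatorname{supp}(z)$ joining two different children of $L$. Let $G_L$ be the graph with edge set $E_L$ whose vertices are these children. The sets $E_L$ partition $\operatorname{supp}(z)$. Sums and unions over $L$ will range over the non-singleton members of $\mathcal L$.

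The standard uncrossing theorem (see [10]) says that, restricted to $\operatorname{supp}(z)$, the incidence vector of $E[W]$ for any tight $W$ is a linear combination of those of the sets $E[L]$, $L\in\mathcal L$. Hence $F(z)$ consists of the points of $P_{ST}$ that are supported in $\operatorname{supp}(z)$ and keep every set of $\mathcal L$ tight. This has two consequences.

**(F1)** The trees in $F(z)$ are exactly the unions $\bigcup_LT_L$, where each $T_L$ is a spanning tree of $G_L$. In particular, they are the bases of a matroid, and $z|_{E_L}$ lies in the spanning tree polytope of $G_L$.

**(F2)** If $e,f\in E_L$, then $z+\varepsilon(\chi^e-\chi^f)\in F(z)$ whenever $|\varepsilon|$ is small enough. Indeed, each $E[L']$ with $L'\in\mathcal L$ contains both edges or neither, so the move preserves every tight constraint.

Now let $x$ be the point to be rounded. As in [16], we first shorten its edges as much as possible, and as in [14], we do so within its face. Let $x^*$ be an optimal solution of

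$$\min\Big\{\sum_{i=1}^{n-1}z(\delta(S_i))\ :\ z\in F(x),\quad z(\delta(S_i))\le x(\delta(S_i))\ \ \forall i\in[n-1]\Big\}. \tag{2}$$

This LP can be solved by the ellipsoid method. For the rest of this section, $\mathcal L$, $E_L$ and $G_L$ are defined with respect to $x^*$. Let $r_L$ be the rank function of the graphic matroid of $G_L$. Order $E_L$ lexicographically by $(\alpha(e),\beta(e))$, breaking ties arbitrarily.

We choose one spanning tree $T_L$ in each $G_L$. It is shown in [16] that one cannot, in general, bound $|T_L\cap\delta(S_i)|$ by a constant multiple of $x^*(E_L\cap\delta(S_i))$ for all $i$. We ask instead for

$$r_L(X)-|T_L\cap X|\le2\big(r_L(X)-x^*(X)\big)\qquad\text{for every prefix or suffix $X$ of $E_L$.} \tag{3}$$

Section 2.1 shows that this condition suffices.

**Theorem 2.1.** *If each $T_L$ is a spanning tree of $G_L$ satisfying (3), then $T=\bigcup_LT_L$ is a spanning tree in $F(x)$, and $|T\cap\delta(S_i)|\le2x^*(\delta(S_i))-1$ for all $i\in[n-1]$.*

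Section 2.2 shows that the condition can be met in any matroid.

**Theorem 2.2.** *Let $M$ be a matroid with rank function $r$ on a linearly ordered ground set, given by an independence oracle. Given a point $z$ in its base polytope, one can efficiently find a basis $B$ such that*

$$r(X)-|B\cap X|\le2\big(r(X)-z(X)\big)$$

*for every prefix and every suffix $X$.*

Since $x^*(\delta(S_i))\le x(\delta(S_i))$, these two theorems prove Theorem 1.1 by way of the following algorithm.

> **Algorithm to round $x\in P_{ST}$ on a chain**
>
> 1. Solve (2) to obtain $x^*$, and compute its graphs $G_L$.
> 2. For each $L$, apply Theorem 2.2 to the graphic matroid of $G_L$ and the point $x^*|_{E_L}$, obtaining $T_L$.
> 3. Output $T=\bigcup_LT_L$.

### 2.1 Analysis of algorithm (proof of Theorem 2.1)

The first lemma restates the rainbow-free property of [16, Lemma 2.4].

**Lemma 2.3.** *For every $L$ and $i$, the set $E_L\cap E[S_i]$ is a prefix of $E_L$, and $E_L\cap E[V\setminus S_i]$ is a suffix.*

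*Proof.* The two sets are $\{e\in E_L:\beta(e)\le i\}$ and $\{e\in E_L:\alpha(e)>i\}$. As $\alpha$ is nondecreasing along the order, it suffices to show that $\beta$ is too.

Suppose that $e$ precedes $f$ but $\beta(e)>\beta(f)$. Then $\alpha(e)\le\alpha(f)<\beta(f)<\beta(e)$, so $e$ crosses every cut of the chain that $f$ crosses, and at least one more. By (F2), the point $x^*+\varepsilon(\chi^f-\chi^e)$ lies in $F(x^*)\subseteq F(x)$ for small $\varepsilon>0$. This move increases no load and decreases at least one, contradicting the optimality of $x^*$. ∎

**Lemma 2.4.** *For every nonempty $W\subseteq V$, we have $\sum_Lr_L(E_L\cap E[W])\le|W|-1$.*

*Proof.* In each $G_L$, extend a maximal forest within $E_L\cap E[W]$ to a spanning tree. By (F1), the union of these trees is a spanning tree of $G$. The sum in the lemma counts its edges in $E[W]$, and there are at most $|W|-1$ of them. ∎

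*Proof of Theorem 2.1.* By (F1), $T$ is a spanning tree in $F(x^*)\subseteq F(x)$. Fix $i$, and let $W$ be either $S_i$ or $V\setminus S_i$. By Lemma 2.3, condition (3) applies to each set $E_L\cap E[W]$. Summing over $L$ and using Lemma 2.4 gives

$$|T\cap E[W]|\ \ge\ 2x^*(E[W])-\sum_Lr_L(E_L\cap E[W])\ \ge\ 2x^*(E[W])-(|W|-1).$$

Add the inequalities for the two choices of $W$. Since $|T|=x^*(E)=n-1$, we get

$$n-1-|T\cap\delta(S_i)|\ \ge\ 2\big(n-1-x^*(\delta(S_i))\big)-(n-2).$$

This rearranges to $|T\cap\delta(S_i)|\le2x^*(\delta(S_i))-1$. ∎

### 2.2 Main step of algorithm (proof of Theorem 2.2)

Let the ground set be $U=\{e_1,\dots,e_m\}$, in order. For $0\le p\le m$, put $A_p=\{e_1,\dots,e_p\}$ and $\bar A_p=U\setminus A_p$. We call these the two *sides at position $p$*. Write

$$d(X)=r(X)-z(X)\ge0$$

for the fractional deficiency of $X$. A basis $B$ *fills* $X$ if $|B\cap X|=r(X)$, that is, if $B\cap X$ spans $X$. A side $X$ is *critical* if $d(X)<1/2$.

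Call a basis $B$ *balanced* if

$$\lfloor z(A_p)\rfloor\le|B\cap A_p|\le\lceil z(A_p)\rceil\qquad\text{for }0\le p\le m.$$

Since $|B|=z(U)=r(U)$, the same bounds then hold for suffixes. A balanced basis therefore satisfies $r(X)-|B\cap X|\le\lceil d(X)\rceil$ for every side $X$. If $d(X)\ge1/2$, then $\lceil d(X)\rceil\le2d(X)$. So it is enough to find a balanced basis that fills every critical side.

We need a standard integrality property.

**Lemma 2.5.** *For any integers $l_p,u_p$, the set of points $w$ in the base polytope of $M$ with $l_p\le w(A_p)\le u_p$ for all $p$ is an integral polytope, possibly empty.*

*Proof.* Let $w$ be a vertex. By uncrossing, the rank constraints tight at $w$ are spanned by those of a chain of tight sets. The prefixes form a second chain. Thus $w$ is the unique solution of a linear system with integer right-hand side, whose rows are unit vectors and incidence vectors of sets from two chains. The incidence matrix of a union of two laminar families is totally unimodular [19, Chapter 41], and adding unit rows preserves this. Hence $w$ is integral. ∎

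We first deal with two critical sides at a time.

**Lemma 2.6.** *For any two critical sides, not necessarily distinct, some balanced basis fills both.*

*Proof.* By Lemma 2.5, $z$ is a convex combination of balanced bases. Draw $B$ at random according to this combination. For a critical side $X$, the variable $r(X)-|B\cap X|$ is a nonnegative integer with mean $d(X)<1/2$. So $B$ fails to fill $X$ with probability less than $1/2$. The claim follows by a union bound. ∎

Next, two bases that fill the same side can be spliced at its position.

**Lemma 2.7.** *Let $B$ and $B'$ be balanced bases that both fill a side $X$ at position $p$. Then $B''=(B\cap A_p)\cup(B'\cap\bar A_p)$ is a balanced basis, and*

$$|B''\cap A_q|=\begin{cases}|B\cap A_q|&\text{if }q\le p,\\ |B'\cap A_q|&\text{if }q\ge p.\end{cases} \tag{4}$$

*Proof.* Both bases have $r(X)$ elements in $X$ and $r(U)-r(X)$ outside it. Hence $|B\cap A_p|=|B'\cap A_p|$, which gives (4). In particular, $|B''|=r(U)$, and $B''$ satisfies the bounds defining balance.

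On $X$, the set $B''$ agrees with one of the two bases, so its span contains $X$. Outside $X$, it agrees with the other basis. Its span therefore contains the whole of that other basis. Thus $B''$ is a spanning set of size $r(U)$, and so a basis. ∎

**Lemma 2.8.** *Some balanced basis fills every critical side.*

*Proof.* List the critical sides as $X_1,\dots,X_s$, with positions $p_1\le\dots\le p_s$. The list is nonempty because $A_0$ is critical. We show by induction on $j$ that some balanced basis fills $X_1,\dots,X_j$. Lemma 2.6 gives the case $j=1$.

Suppose that $B$ is balanced and fills $X_1,\dots,X_j$, where $j<s$. By Lemma 2.6, some balanced basis $B'$ fills $X_j$ and $X_{j+1}$. Splice $B$ and $B'$ at $p_j$ using Lemma 2.7, obtaining a balanced basis $B''$. Whether a basis fills a given side at position $q$ depends only on its number of elements in $A_q$. So by (4), $B''$ fills $X_1,\dots,X_j$ because $B$ does, and it fills $X_{j+1}$ because $B'$ does. ∎

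*Proof of Theorem 2.2.* Consider the points $w$ of the base polytope that satisfy $\lfloor z(A_p)\rfloor\le w(A_p)\le\lceil z(A_p)\rceil$ for all $p$, and $w(X)=r(X)$ for all critical sides $X$. An equation on $\bar A_p$ is equivalent to one on $A_p$, so this polytope is integral by Lemma 2.5. It is nonempty by Lemma 2.8. We can separate over it by submodular function minimization, and so compute a vertex efficiently. That vertex is a balanced basis filling every critical side, as required. ∎

## 3 Integrality gaps

We now prove Theorem 1.2. We borrow two devices from [16, Section 3]: a recursive choice between subintervals, and a long path from which a tree can omit only a few edges.

**The instance.** Let $D=\lfloor2\gamma-2\rfloor$ and $N=2^D$. Start with a path $u_0,u_1,\dots,u_{N^2}$, and place $u_j$ at position $j$ on the real line. For $0\le t\le D$, divide $[0,N^2]$ into $2^t$ closed intervals of equal length, the *intervals of level $t$*.

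For each interval $I=[p,q]$ of level less than $D$, add a vertex $w_I$ at position $(p+q)/2$, and join it to $u_p$ and $u_q$. These two edges cover the two halves of $I$. We have added $N-1$ vertices, and the added edges correspond bijectively to the intervals of levels $1,\dots,D$.

For $0\le j<N^2$, let $S_j$ consist of the vertices at positions at most $j$. These sets form a chain. An edge lies in $\delta(S_j)$ exactly when it covers $[j,j+1]$.

**The fractional solution.** Set $x=1$ on the path and $x=1/2$ on all other edges. This is the average of two spanning trees, one attaching every $w_I$ to the left and the other attaching every $w_I$ to the right. Each cut $\delta(S_j)$ contains one path edge and $D$ other edges. Hence $x(\delta(S_j))=1+D/2\le\gamma$.

**Integral solutions.** Let $T$ be any spanning tree. Start with $I_0=[0,N^2]$. For $t<D$, the tree contains an edge at $w_{I_t}$; choose one, and let $I_{t+1}$ be the half of $I_t$ that it covers. This gives $D$ distinct non-path edges of $T$, all covering $I_D$.

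The graph has $N^2+N$ vertices and $N^2+2(N-1)$ edges, so $T$ omits exactly $N-1$ edges. The interval $I_D$ contains $N$ path edges, so one of them, say $\{u_j,u_{j+1}\}$, belongs to $T$. Therefore

$$|T\cap\delta(S_j)|\ge D+1=\lfloor2\gamma-1\rfloor.\qquad ∎$$

## 4 Edge costs

This section proves Theorem 1.3. The plan is that of Blauth and Zenklusen [5], who build on [14]. Lagrangian duality replaces costs by nonnegative prizes. Pipage rounding and a greedy deletion rule from [7] give a thin forest that keeps most of the prize. A face-preserving thin tree then completes the forest. Our smaller constants come from using Theorem 1.1 for the completion, and from losing only an additive constant of prize per cut.

We again use a maximal chain, giving new cuts the bound $n-1$. We may assume $b_i\le n-1$ for all $i$. Let $I=\{i:b_i\ge2\}$, and define

$$P'=\{z\in P_{ST}:z(\delta(S_i))=1\ \ \forall i\notin I\}.$$

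Every point of $P_{ST}$ has load at least one on every cut. So $P'$ is a face of $P_{ST}$, and it contains all solutions of (1).

Put $\eta=2/5$, and let $x$ be an optimal solution of

$$\min\{c^\top z\ :\ z\in P',\quad z(\delta(S_i))\le b_i+\eta\ \ \forall i\in I\}. \tag{5}$$

Let $y\in\mathbb Q_{\ge0}^I$ be optimal Lagrange multipliers for the cut constraints in (5). Both $x$ and $y$ can be computed by the ellipsoid method. Define the *prize* of an edge by

$$\pi(e)=\sum_{i\in I:\ e\in\delta(S_i)}y_i.$$

By LP duality and complementary slackness, $x$ minimizes $c+\pi$ over $P'$, and $\pi^\top x=\sum_{i\in I}y_i(b_i+\eta)$.

For each integer $t\ge2$, let

$$k_t=\min\Big\{2t+1,\ \Big\lceil6\sqrt{t\lceil\log_2t\rceil}\Big\rceil\Big\}.$$

**Theorem 4.1.** *One can efficiently find a tree $R$ in $F(x)$ and a subset $J\subseteq R$ such that $\pi(J)\ge\pi^\top x-\eta\|y\|_1$ and $|J\cap\delta(S_i)|\le b_i+k_{b_i}$ for all $i\in I$.*

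### 4.1 Completing the forest (proof of Theorem 1.3)

Apply Theorem 1.1 to $x$, obtaining a tree $Z$ in $F(x)$. For $i\in I$, its load on $S_i$ is an integer no larger than $2b_i+2\eta-1<2b_i$. So this load is at most $2b_i-1$.

Let $J$ be given by Theorem 4.1. By (F1), the trees in $F(x)$ are the bases of a matroid, in which $J$ is independent. We can therefore extend $J$ to a tree $T$ in $F(x)$ with $J\subseteq T\subseteq J\cup Z$. For $i\in I$,

$$|T\cap\delta(S_i)|\le3b_i-1+k_{b_i},$$

which is at most the bound in Theorem 1.3. For $i\notin I$ the load is one, because $F(x)\subseteq P'$.

It remains to bound the cost. Prizes are nonnegative, so

$$\pi(T)\ge\pi(J)\ge\pi^\top x-\eta\|y\|_1=\sum_{i\in I}y_ib_i.$$

Since $x$ minimizes $c+\pi$ over $P'$, so does every point of $F(x)$. If $x^\circ$ is a minimum-cost solution of (1), then

$$c(T)+\pi(T)\le c^\top x^\circ+\pi^\top x^\circ\le\mathrm{OPT}_{LP}+\sum_{i\in I}y_ib_i.$$

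Together, these inequalities give $c(T)\le\mathrm{OPT}_{LP}$. ∎

### 4.2 Finding the forest (proof of Theorem 4.1)

**The deletion rule.** Order all edges by nondecreasing $\alpha$. Let $\Lambda(e)=\{b_i:i\in I,\ e\in\delta(S_i)\}$ be the set of bounds that $e$ meets. For $t\in\Lambda(e)$, let $j(e,t)$ be the smallest index $j$ with $b_j=t$ and $e\in\delta(S_j)$. Let $H(e,t)$ be the set of edges of $\delta(S_{j(e,t)})$ that strictly precede $e$. For a tree $R$, define

$$J(R)=\{e\in R:\ |R\cap H(e,t)|<t+k_t\ \ \forall t\in\Lambda(e)\}.$$

**Lemma 4.2.** *For every tree $R$ and every $i\in I$, we have $|J(R)\cap\delta(S_i)|\le b_i+k_{b_i}$.*

*Proof.* Assume the intersection is nonempty, and let $e$ be its last edge. Put $t=b_i$. Every other edge $f$ of the intersection satisfies

$$\alpha(f)\le\alpha(e)\le j(e,t)\le i<\beta(f),$$

and hence lies in $R\cap H(e,t)$. Since $e\in J(R)$, there are at most $t+k_t-1$ such edges. ∎

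**An estimator for the retained prize.** We use the method of pessimistic estimators for pipage rounding [12], with the symmetric polynomial tail bound of [18]. For $H\subseteq E$, let

$$\sigma_k(z,H)=\sum_{Y\subseteq H,\ |Y|=k}\ \prod_{f\in Y}z_f,$$

which can be evaluated efficiently by dynamic programming. Define

$$\Phi(z)=\sum_{e\in E}\pi(e)\,z_e\left(1-\sum_{t\in\Lambda(e)}\frac{\sigma_{k_t}(z,H(e,t))}{\binom{t+k_t}{k_t}}\right).$$

**Lemma 4.3.** *One can efficiently find a tree $R$ in $F(x)$ with $\pi(J(R))\ge\Phi(x)$.*

*Proof.* For any tree $R$, we have $\sigma_k(\chi^R,H)=\binom{|R\cap H|}{k}$. The bracket in $\Phi(\chi^R)$ is therefore at most zero for $e\in R\setminus J(R)$, and at most one for every edge. Hence $\pi(J(R))\ge\Phi(\chi^R)$.

Because $e\notin H(e,t)$, the function $\Phi$ is a linear function minus a multilinear polynomial $\Psi$ with nonnegative coefficients. For distinct edges $f,g$, its second derivative in direction $\chi^f-\chi^g$ is $2\,\partial_f\partial_g\Psi$. This is nonnegative on the nonnegative orthant, so $\Phi$ is convex in these directions.

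Now apply pipage rounding [1, 6], starting from $z=x$. If $z$ is not integral, some set $E_L$ in the decomposition of $z$ contains two fractional edges $f,g$, since each $z(E_L)$ is an integer. By (F2), the line through $z$ in direction $\chi^f-\chi^g$ meets $F(z)$ in a segment with $z$ in its relative interior. By convexity, we can move to an endpoint of this segment without decreasing $\Phi$.

Each move lowers the dimension of the minimal face, so we reach a tree after at most $|E|$ moves. The endpoints can be found by submodular function minimization. Each step length is the slack of a defining inequality of $P_{ST}$, so a common denominator of the entries of $x$ remains valid throughout. The procedure is thus efficient. ∎

**Bounding the loss.** By Lemmas 4.2 and 4.3, the next lemma completes the proof of Theorem 4.1.

**Lemma 4.4.** *We have $\Phi(x)\ge\pi^\top x-\eta\|y\|_1$.*

*Proof.* The set $H(e,t)$ is contained in a cut with bound $t$, so $x(H(e,t))\le t+\eta$. Since $\sigma_k(x,H)\le x(H)^k/k!$, we obtain

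$$\frac{\sigma_{k_t}(x,H(e,t))}{\binom{t+k_t}{k_t}}\le p_t:=\prod_{s=1}^{k_t}\frac{t+\eta}{t+s}.$$

Fix $i\in I$ and $t\ge2$. An edge $e\in\delta(S_i)$ with $t\in\Lambda(e)$ must cross the nearest cut of bound $t$ at or to the left of $i$, or the nearest one to the right. These edges therefore have total $x$-weight at most $2(t+\eta)$. Expanding the definition of $\pi$ gives

$$\pi^\top x-\Phi(x)\le\sum_{i\in I}y_i\sum_{t\ge2}p_t\,x\big(\{e\in\delta(S_i):t\in\Lambda(e)\}\big)\le\|y\|_1\sum_{t\ge2}2(t+\eta)p_t.$$

We show that the last series is less than $\eta=0.4$.

First consider the terms with $k_t=2t+1$. Such a term equals

$$q_t:=\frac{2(t+\eta)^{2t+2}\,t!}{(3t+1)!}.$$

We have $q_2=4\cdot2.4^6/5040<0.152$. For all $t\ge2$,

$$\frac{q_{t+1}}{q_t}=\frac13\cdot\frac{t+1.4}{3t+2}\cdot\frac{t+1.4}{3t+4}\cdot\Big(1+\frac1{t+0.4}\Big)^{2t+2}\le\frac13\cdot0.425\cdot0.34\cdot\exp(2.5)<0.6.$$

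These terms thus sum to less than $0.152/0.4=0.38$.

For each remaining term, $6\sqrt{t\lceil\log_2t\rceil}\le k_t\le2t$, which forces $t\ge9$. Using $t+s\le3t$ and $\sum_{s=1}^{k_t}(s-\eta)\ge k_t^2/2$, we get

$$p_t=\prod_{s=1}^{k_t}\Big(1-\frac{s-\eta}{t+s}\Big)\le\exp\Big(-\frac{k_t^2}{6t}\Big)\le t^{-6}.$$

These terms sum to at most $\sum_{t\ge9}3t^{-5}<0.001$. The whole series is therefore less than $0.381$. ∎

## 5 Conclusions

Theorems 1.1 and 1.2 settle the worst-case loss in rounding the natural LP for unweighted chain constraints. Two questions remain.

The first is whether preserving the cost requires any further violation. For large bounds, our results place the best factor between 2 and 3. The extra unit arises because we add the loads of a prize-collecting forest and a completing tree that are chosen separately.

The second is the optimal thinness for laminar families, which is at least 2 by Theorem 1.2 and below 22 by [13]. Rank deficiencies are still meaningful there. However, the edges of a subproblem no longer have a linear order, and our splicing argument depends on one.
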